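# Approximability and Inapproximability for the Maximum Alternating-Cycle-Free Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max k-Edge-Colored Clustering problem asks for a heaviest subgraph of an edge-colored graph with no alternating path of two or more edges. It can be approximated within a constant factor. We ask what happens when only alternating *cycles* are forbidden. For simple graphs with $n$ vertices and an unrestricted number of colors, the answer depends on the running time. In polynomial time we achieve the factor $O(\log n/\log\log n)$, and under the Exponential Time Hypothesis this is optimal up to a power of $\log\log n$. In randomized quasi-polynomial time we achieve $O(\sqrt{\log n/\log\log n})$, and the exponent $\frac12$ is optimal unless NP has randomized quasi-polynomial-time algorithms. Every constant factor is NP-hard. The lower bounds hold for unweighted bipartite graphs in which each color class is a star.

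**Keywords:** Approximation algorithms · Hardness of approximation · Edge-colored graphs · Alternating cycles

## 1 Introduction

We study the Maximum Alternating-Cycle-Free Subgraph problem (abbreviated as MAX-ACF). The input is a simple undirected graph $G=(V,E)$ on $n$ vertices, with edge colors $c:E\to\{1,\dots,k\}$ and weights $w:E\to\mathbb Q^+$. The number $k$ is part of the input. A path or a cycle is *alternating* if any two consecutive edges on it have different colors. We seek a set of edges of maximum total weight that contains no alternating cycle, and we denote this weight by $OPT$. An algorithm has *approximation factor* $\alpha\ge1$ if the (expected) weight of its solution is at least $OPT/\alpha$.

The question is suggested by the Max k-Edge-Colored Clustering problem (MAX-k-EC) of Angel et al. [4]. Cai and Leung [8] observed that MAX-k-EC amounts to destroying all alternating paths of two or more edges while keeping as much weight as possible. Alhamdan and Kononov [3] relate the problem in this way to the literature on alternating paths and cycles [6]. Improving on [2], they obtained a $\frac{49}{144}$ fraction of the optimum, and they proved that exceeding $\frac{241}{248}$ is NP-hard. Crane et al. [10] later obtained $\frac{154}{405}$. In fact, the allocation algorithm of Abraham et al. [1, Theorem 4.1] gives $\frac12$ when the colors are regarded as bidders. So destroying alternating paths has a constant approximation factor, and one may ask whether the same is true for cycles.

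Two special cases suggest a positive answer. If all colors are distinct, MAX-k-EC is the maximum weight matching problem and MAX-ACF is the maximum weight spanning forest problem. If we take an oriented graph and color every arc by its tail, then the alternating cycles are exactly the directed cycles, and we get the Maximum Acyclic Subgraph problem. For that problem the factor 2 is trivial, and it is optimal under the Unique Games Conjecture [16].

The structure of graphs without alternating cycles was described by Yeo [21]. Gutin et al. [17] compared this class with four other notions of acyclicity. Fujita, Li and Zhang [14] determined the minimum color degree that forces an alternating cycle; it has order $\log n/\log\log n$. Eckstein et al. [12] studied the destruction of colored paths and cycles of a fixed length, and Bai et al. [5] studied large properly colored forests. To our knowledge, the approximability of MAX-ACF has not been considered. The evident bounds are the factor $k$, obtained by keeping the heaviest color, and the hardness inherited from Maximum Acyclic Subgraph, which cannot exceed 2.

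### 1.1 Our Contributions

We show that no constant factor is possible in polynomial time unless P = NP, and we prove the following nearly matching bounds. Here $C$ is an absolute constant, $\varepsilon>0$ is arbitrary, and QP is the class of problems solvable in quasi-polynomial time.

| Running time | Achievable factor | Unachievable factor | Assumption |
|---|---|---|---|
| polynomial | $O(\log n/\log\log n)$ | $\log n/(\log\log n)^{C}$ | Exponential Time Hypothesis |
| quasi-polynomial | $O(\sqrt{\log n/\log\log n})$, randomized | $(\log n)^{1/2-\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{QP}$ |

Our reductions are deterministic. The lower bounds therefore extend to randomized algorithms under the randomized forms of the assumptions. In particular, under the randomized Exponential Time Hypothesis, passing from polynomial to quasi-polynomial time changes the best exponent of $\log n$ from $1$ to $\frac12$.

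In Section 2 we give both algorithms. The second is a two-phase rounding of a linear program, and it also trades running time against the approximation factor. In Section 3 we reduce a layered covering problem to MAX-ACF and construct two families of hard covering instances, one for each row of the table.

## 2 Two-phase Randomized Approximation Algorithm

A *colored forest* is a rooted forest on a subset of $V$ in which every arc, directed from parent to child, has a color. Its arcs need not be edges of $G$. A vertex is *below* an arc if the arc lies on the path from the root to that vertex. An edge $[z,v]$ of $G$ is *stable via* an arc if this arc leaves $z$, has the color of the edge, and has $v$ below it.

Yeo's theorem [21] states that a nonempty edge-colored graph without alternating cycles has a vertex $z$ such that each component of the graph minus $z$ is joined to $z$ by edges of at most one color. The next lemma restates it; compare [17, Corollary 1].

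**Lemma 1.** *A set of edges contains no alternating cycle if and only if all its edges are stable in some colored forest.*

*Proof.* Suppose there is no alternating cycle. In each connected component take the vertex $z$ of Yeo's theorem as the root. Build trees recursively for the components that remain after deleting $z$. Attach each tree to $z$ by an arc whose color is the color joining that component to $z$.

Conversely, take a cycle of stable edges and a vertex $z$ of minimum depth on it. Let $y$ be a child of $z$ whose subtree contains a neighbor of $z$ on the cycle. A stable edge can leave this subtree only towards $z$ or an ancestor of $z$. So the rest of the cycle stays in the subtree, and both edges at $z$ have the color of the arc $(z,y)$. ∎

To *delete* a node from a forest, we attach its children to its parent by arcs with the color of the arc that entered the node. If the node is a root, its children become roots. For any remaining ancestor and descendant, the first arc of the path between them keeps its color.

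Assume that $n$ is large, and put
$$d=\lceil(\log n)^{1/3}\rceil,\qquad H=\lceil\log_d n\rceil=\Theta(\log n/\log\log n).$$
Fix an optimal colored forest $F^*$. An arc $(z,y)$ of $F^*$ is *heavy* if the subtree of $y$ has more than a $1/d$ fraction of the vertices of the subtree of $z$. Otherwise it is *light*. Let $W$ be the weight of the edges that are stable via light arcs. Let $m(v)$ be the largest total weight of edges of a single color at $v$, and let $M=\sum_v m(v)$.

**Lemma 2.** *We have $OPT\le dM+W$ and $W\le HM$. A solution of weight at least $M/2$ can be found in polynomial time.*

*Proof.* Fewer than $d$ heavy arcs leave a vertex $z$, and the edges stable via one of them weigh at most $m(z)$. This gives the first inequality. A vertex $v$ is below at most $H$ light arcs. Each of them makes at most one edge at $v$ stable, and this edge weighs at most $m(v)$. This gives the second inequality.

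Now arrange $V$ in a directed path, and give the arc leaving $v$ a color attaining $m(v)$. Do the same for the reverse order. The two forests together have stable weight at least $M$. ∎

**Theorem 1.** *MAX-ACF can be approximated within a factor $O(\log n/\log\log n)$ in deterministic polynomial time.*

*Proof.* Lemma 2 gives the factor $2(d+H)$. ∎

To do better we must recover more of $W$. Fix an integer $s$ with $1\le s\le\sqrt H$. A *position* is a sequence
$$P=(z_1,c_1,z_2,c_2,\dots,c_{l-1},z_l),\qquad 1\le l\le 2s+1,$$
of distinct vertices $z_i$ separated by colors $c_i$. It describes a root path of a colored forest. Write $\mathrm{end}(P)=z_l$, and let $w(P)$ be the total weight of those edges $[z_i,z_l]$ that have color $c_i$. We write $Q\succ P$ if $P$ is a proper prefix of $Q$, where $P$ may be the empty sequence. Let $P^-$ be the prefix of $P$ that ends at $z_{l-1}$; it is empty if $l=1$.

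Our linear program (LP) has variables $x_P,y_P\ge0$ for all positions, and we set $x_\emptyset=1$.

$$\text{maximize}\quad\sum_P w(P)\,y_P \tag{1}$$

$$\text{subject to}\quad\sum_{Q\succ P,\ \mathrm{end}(Q)=v}y_Q\le x_P\qquad\forall P,\ \forall v\in V, \tag{2}$$

$$\sum_{Q\succ P,\ \mathrm{end}(Q)=v}x_Q\le \frac{x_P}{s}\qquad\forall P,\ \forall v\in V. \tag{3}$$

In (2) and (3), $P$ ranges over all positions and the empty sequence. The first phase of the algorithm grows a forest of copies of vertices, in which only *inner* copies have children. The second phase keeps at most one copy of each vertex.

**Algorithm 1**

```
Phase I:
Solve LP and let (x, y) be an optimal solution.
for each of s independent rounds do
    for each position P, in order of increasing length, do
        if P⁻ is empty or has an inner copy in this round then
            With probability x_P / x_{P⁻} create an inner copy of end(P) at P.
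            Independently, with probability y_P / x_{P⁻} create an outer copy.
            If P⁻ is nonempty, make the new copies children of the inner
            copy at P⁻, using arcs with the last color of P.
Phase II:
for each vertex v, independently, do
    Choose "inner" or "outer" by a fair coin.
    Keep a uniformly random copy of v of that kind, if there is one.
Delete all other copies and output the stable edges.
```

Top-down rounding on a tree goes back to Garg, Konjevod and Ravi [15]. Path-indexed constraints like (2) were used for max-min allocation by Bateni, Charikar and Guruswami [7]. The factor $1/s$ in (3) is what produces the square root here: it keeps the expected number of competing inner copies bounded.

### 2.1 Analysis

**Lemma 3.** *The optimal value $LP$ of (1)–(3) is at least $sW/(2H)$.*

*Proof.* Mark every vertex independently with probability $q=s/H\le1/s$. For a vertex $v$, follow its root path in $F^*$, write down the tail and the color of each light arc with a marked tail, and append $v$. Call this random sequence $P(v)$. It does not depend on whether $v$ is marked. For a position $P$ ending at $v$, set $y_P=\Pr[P(v)=P]$ and $x_P=qy_P$.

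Suppose that $P(v)\succ P$, where $P$ ends at $z$. Then $z$ is marked and $P(z)=P$. Hence $\Pr[P(v)\succ P]\le x_P$, and this also holds for $P=\emptyset$. This proves (2), and multiplying by $q$ gives (3).

Let $[z,v]$ be stable via a light arc leaving $z$. Given that $z$ is marked, the number of other light arcs above $v$ with a marked tail has mean at most $qH=s$. With probability at least $\frac12$ it is less than $2s$. In that case $P(v)$ is a position and the edge is counted in $w(P(v))$. So the objective value is at least $qW/2$. ∎

**Lemma 4.** *Condition on the creation, in a given round, of the outer copy of $v$ at a position $P$. Let $z\ne v$ be a vertex of $P$. With probability at least $1/(64s)$, Phase II keeps both this copy and the copy of $z$ that is its ancestor.*

*Proof.* Regard all coins of Phase I as tossed in advance. Let $P_0=\emptyset,P_1,\dots,P_{l-1}$ be the prefixes of $P$ with $0,1,\dots,l-1$ vertices. We condition exactly on the success of the inner coins at $P_1,\dots,P_{l-1}$ and of the outer coin at $P$.

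Consider any other possible copy of this round, at a position $Q$. Let $P_j$ be the longest of these prefixes with $Q\succ P_j$. The probabilities telescope, so the copy is created with conditional probability $y_Q/x_{P_j}$ if it is outer and $x_Q/x_{P_j}$ if it is inner. In each of the other rounds the probabilities are $y_Q$ and $x_Q$.

Let $N_v$ be the number of other outer copies of $v$, and let $N_z$ be the number of other inner copies of $z$. Apply (2) and (3) to the at most $2s+1$ prefixes and to the $s-1$ other rounds. We get $\mathbb E N_v\le 3s$ and $\mathbb E N_z\le3$. The function $1/(ab)$ is convex for $a,b>0$, so both copies are kept with probability
$$\frac14\,\mathbb E\,\frac1{(1+N_v)(1+N_z)}\ge\frac1{16(3s+1)}\ge\frac1{64s}.\qquad∎$$

**Theorem 2.** *For every integer $1\le s\le\sqrt H$, MAX-ACF has a randomized algorithm with approximation factor $O(H/s)$, whose running time is $n^{O(s)}$ times a polynomial in the input length. In particular, the factor $O(\sqrt{\log n/\log\log n})$ is achievable in randomized quasi-polynomial time.*

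*Proof.* At most $n^2$ colors occur in $G$, so the LP has $n^{O(s)}$ variables and constraints.

If both copies in Lemma 4 are kept and $[z,v]$ is counted in $w(P)$, then this edge is stable in the output. Each vertex keeps at most one copy, so no edge is counted twice. By Lemmas 3 and 4, the expected weight of the output is at least
$$s\sum_P\frac{y_P\,w(P)}{64s}=\frac{LP}{64}\ge\frac{sW}{128H}.$$
Return the better of this solution and the solution of Lemma 2. The approximation factor is at most $2d+128H/s$. This is $O(H/s)$, because $d=O(\sqrt H)$. For the last claim take $s=\lfloor\sqrt H\rfloor$. ∎

## 3 Inapproximability

### 3.1 A Reduction from Layered Covering

Throughout this section, $\mu$ denotes the uniform probability measure on the ground set under discussion.

**Definition 1.** A *covering system* with $h\ge2$ layers consists of a finite set $X$, families $\mathcal A_1,\dots,\mathcal A_h$ of nonempty subsets of $X$, and integer budgets $1\le b_1\le\dots\le b_h$.

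A *layered forest* $T$ is a finite rooted forest in which each node $\nu$ has a layer $j$ and a set $A_\nu\in\mathcal A_j$, and layers strictly increase from parent to child. Let $n_j(T)$ be its number of nodes in layer $j$. The *score* of $x\in X$ is the largest number of nodes on one root path whose sets contain $x$. Let $\mathrm{val}(T)$ be the average score.

- The system is *perfect* if some $T$ has $\mathrm{val}(T)=h$ and $n_j(T)\le b_j$ for all $j$.
- The system is *$g$-bounded* if $\mathbb E\,\mathrm{val}(T)\le g$ for every random $T$ with $\mathbb E\,n_j(T)\le2b_j$ for all $j$.

**Lemma 5.** *Let a covering system and a positive integer $\kappa$ be given, with $b_j\mu(A)\le\kappa$ for all $j$ and all $A\in\mathcal A_j$. Put $D=h^4\kappa$. In time polynomial in $D^h$, $|X|$ and $\sum_j|\mathcal A_j|$ one can construct a number $L$ and an unweighted bipartite instance of MAX-ACF whose color classes are stars, such that:*

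*(a) if the system is perfect, then $OPT\ge hL$;*

*(b) if the system is $g$-bounded, then $OPT\le(g+5)L$.*

*Proof.* The construction uses two devices. *Addresses* force the layers to appear in the right order. *Pages* force most vertices to represent a single set.

**Construction.** Consider all triples $(\alpha,i,A)$ with $\alpha\in[D]^{j-1}$, $i\in[b_j]$ and $A\in\mathcal A_j$ for some $j$. Since $b_j\le\kappa|X|$, their number is polynomial in the stated quantities. Choose an odd prime $q$ of the same order as this number and at least as large. Give the triples distinct labels $\iota\in\mathbb F_q$, and put $\gamma(\alpha,i,A)=(\iota,\iota^2)$. The elements of $\Gamma=\mathbb F_q^2$ are the *pages*. There are two kinds of vertices.

- A *center* of layer $j$ is a triple $z=(\alpha,i,\rho)\in[D]^{j-1}\times[b_j]\times\Gamma$. Its address is $\alpha$. Its pages are $\pi(z,A)=\rho+\gamma(\alpha,i,A)$ for $A\in\mathcal A_j$, and they are distinct.
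- A *terminal* is a triple $(\beta,\pi,x)\in[D]^h\times\Gamma\times X$. Its address is $\beta$.

For each center $z$ of layer $j$ with address $\alpha$, each $A\in\mathcal A_j$ and each $a\in[D]$, introduce a color $(z,A,a)$. Join $z$ in this color to all terminals $(\beta,\pi(z,A),x)$ such that $x\in A$ and $\alpha a$ is a prefix of $\beta$. The resulting graph is simple and bipartite, and its color classes are stars.

There are $L=D^h|\Gamma||X|$ terminals and $N_j=D^{j-1}b_j|\Gamma|$ centers of layer $j$. Note that $\sum_jN_j\le L$. A nonzero difference $(\iota-\iota',\iota^2-\iota'^2)$ determines $\iota$ and $\iota'$; this is the classical Sidon property of the parabola. Therefore
$$\text{two distinct pages are both pages of at most one center.}\tag{4}$$

**Proof of (a).** Let $T$ witness perfection. We may assume that every node lies on a root path through all $h$ layers. Number the nodes of layer $j$ by distinct $i(\nu)\in[b_j]$. For a page $\pi$, a node $\nu$ of layer $j$ and $\alpha\in[D]^{j-1}$, put
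$$z(\pi,\nu,\alpha)=\big(\alpha,\ i(\nu),\ \pi-\gamma(\alpha,i(\nu),A_\nu)\big).$$
These centers are distinct. For each child $\nu'$ of $\nu$ and each $a\in[D]$, attach $z(\pi,\nu',\alpha a)$ to $z=z(\pi,\nu,\alpha)$ by an arc of color $(z,A_\nu,a)$. For a terminal $(\alpha a,\pi,x)$, let $\nu$ be the last node of a root path of $T$ on which $x$ scores $h$. Attach the terminal to $z=z(\pi,\nu,\alpha)$ by an arc of color $(z,A_\nu,a)$. Every terminal now has $h$ stable edges.

**Proof of (b).** Fix any colored forest. The edges at a terminal have distinct colors, so at most one edge is stable via each arc that leaves a terminal. Such arcs account for at most $|V|\le2L$ stable edges.

Every other stable edge is stable via an arc that leaves a center $z$ and has a color of the form $(z,A,a)$. We consider only these arcs from now on. If $z$ has address $\alpha$, we give the arc the layer of $z$, the set $A$, the page $\pi(z,A)$ and the address $\alpha a$. Let $Y_\alpha$ be the set of centers whose address is a prefix of $\alpha$, possibly $\alpha$ itself. The arc is *clean* if no member of $Y_\alpha$ is below it.

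*Step 1: arcs that are not clean.* Fix $\alpha\in[D]^{j-1}$. For each such arc leaving a center with address $\alpha$, choose a highest member of $Y_\alpha$ below it. This member determines the arc, since the tail is its nearest proper ancestor in $Y_\alpha$. So there are at most $|Y_\alpha|\le hb_j|\Gamma|$ such arcs. At most $D^{h-j}\kappa|X|/b_j$ edges are stable via each of them. Summing over $\alpha$ and $j$ gives at most $h^2\kappa L/D\le L$ edges.

*Step 2: histories.* The *history* of a vertex $u$ is the list, from top to bottom, of the clean arcs above $u$ whose address is a prefix of the address of $u$.

Let $e$ precede $e'$ in this list, and let their tails have addresses $\alpha$ and $\alpha'$. Both are prefixes of the address of $u$. Since $e$ is clean, $\alpha'$ is not a prefix of $\alpha$. Hence $\alpha'$ is longer than $\alpha$, and the address of $e$ is a prefix of $\alpha'$. It follows that layers strictly increase along a history, and that
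$$\text{the history of the tail of }e'\text{ is the part of the history of }u\text{ before }e'.\tag{5}$$

*Step 3: active pages.* A page of a center $z$ is *active* at $z$ if at least two arcs in the history of $z$ have that page. At most $h$ pages are active at any center.

Suppose that two pages are active at a center $z$ of layer $j$. Let $z'$ be the tail of the last arc in its history. Then $z'$ has a lower layer, and by (5) both pages occur in the history of $z'$. By (4), $z$ is determined by $z'$ and two arcs of that history. So the number of such centers $z$ is at most
$$h^2\sum_{j'<j}N_{j'}\le h^3N_j/D\le N_j/h.$$
Consequently there are at most $2N_j$ pairs $(z,\pi)$ with $z$ in layer $j$ and $\pi$ active at $z$.

*Step 4: layered forests.* For $\beta\in[D]^h$ and $\pi\in\Gamma$ we define a layered forest $T_{\beta,\pi}$. Its nodes are the centers $z$ at which $\pi$ is active and whose address is a prefix of $\beta$. The set of $z$ is the $A$ with $\pi(z,A)=\pi$. The parent of $z$ is the tail of the last arc of page $\pi$ in its history, provided that this tail is a node. Otherwise $z$ is a root. For uniformly random $(\beta,\pi)$, Step 3 gives
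$$\mathbb E\,n_j(T_{\beta,\pi})\le\frac{2N_j}{D^{j-1}|\Gamma|}=2b_j.$$

Consider a terminal $(\beta,\pi,x)$, and let $e_1,\dots,e_t$ be the arcs of page $\pi$ in its history. An edge at this terminal that is stable via a clean arc is stable via some $e_i$ whose set contains $x$. By (5), the tails of $e_3,\dots,e_t$ lie on one root path of $T_{\beta,\pi}$. So the number of these edges is at most two plus the score of $x$ in $T_{\beta,\pi}$. Since the system is $g$-bounded, clean arcs account for at most $(g+2)L$ edges. The total is at most $(g+5)L$. ∎

### 3.2 Polynomial Time

The Exponential Time Hypothesis (ETH), together with sparsification [19], implies that 3-SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$. Dinur's quasi-linear PCP theorem [11] provides constants $c,\delta>0$ and a polynomial-time reduction from 3-SAT to formulas with $m=O(m_0\log^cm_0)$ clauses of three literals each. Satisfiable formulas stay satisfiable. For the others, every assignment violates at least a $2\delta$ fraction of the new clauses. Under ETH, these two cases cannot be distinguished in time $2^{O(m/\log^{c+1}m)}$.

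We use subsets of clauses of which any few cover almost the whole formula. Such subsets also appear in the reductions of Chalermsook et al. [9].

Let $\Phi$ be a formula produced by Dinur's reduction, with $m$ large. Choose a prime $p=\Theta(\log^{c+1}m)$ and an integer $\ell$ with $p^\ell\le m<p^{\ell+1}$. Repeat fewer than $p^\ell$ clauses so that the number of clauses becomes divisible by $p^\ell$. In the unsatisfiable case, every assignment still violates at least a $\delta$ fraction of the clauses. Distribute the clauses evenly among the points of $\mathbb F_p^\ell$, and put
$$h=\Big\lfloor\frac m{p^2\log m}\Big\rfloor,\qquad r=\Big\lceil\frac{8p}\delta\Big\rceil,\qquad t=\Big\lceil\frac6\delta(2r+2)\ln h\Big\rceil.$$

Since $h\le p^{\ell-1}$, we can choose $h$ distinct hyperplanes through the origin. Let $B_j$ be the set of clauses on the $j$-th hyperplane. For a random clause, the events that it lies in $B_j$ have probability $1/p$ and are pairwise independent. By Chebyshev's inequality, any $r$ of the sets $B_j$ cover all but a fraction $p/r\le\delta/8$ of the clauses.

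Let $I$ be the set of occurrences of variables in $\Phi$, three for each clause. Put $X=(I\times\{0,1\})^t$ and $b_j=2^t$. The family $\mathcal A_j$ has a set for each $y\in\{0,1\}^t$ and each assignment $\sigma$ to the variables of $B_j$ that satisfies $B_j$:
$$A_{j,\sigma,y}=\big\{((o_i,a_i))_{i\le t}:\ a_i=\sigma(o_i)\oplus y_i\text{ whenever }\sigma(o_i)\text{ is defined}\big\}.$$
Here $\sigma(o)$ is the value that $\sigma$ gives to the variable of the occurrence $o$.

**Lemma 6.** *If $\Phi$ is satisfiable, this system is perfect. Otherwise it is $2r$-bounded.*

*Proof.* Let $\sigma^*$ satisfy $\Phi$. For each $y$ form a path from the $h$ sets given by $y$ and the restrictions of $\sigma^*$. An element of $X$ belongs to all sets of the path with $y_i=a_i\oplus\sigma^*(o_i)$. So the system is perfect.

Now let $\Phi$ be unsatisfiable, and take $2r$ sets from distinct layers. Their intersection is a product over the $t$ coordinates. Fix a coordinate $i$ and choose $r$ of the sets with the same value of $y_i$. Call a variable *free* if none of their $r$ assignments defines it, and *conflicting* if two of them disagree on it. Let $f_0$ and $f_1$ be the fractions of occurrences whose variables are free and conflicting, respectively.

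Free variables occur only in clauses not covered by the corresponding $r$ sets $B_j$, so $f_0\le\delta/8$. Give every variable that is neither free nor conflicting its common value, and set the others arbitrarily. This satisfies each covered clause that has no conflicting variable. Hence $\delta\le\delta/8+3f_1$, and so $f_1-f_0\ge\delta/6$.

A random pair $(o_i,a_i)$ satisfies the conditions of the $r$ chosen sets with probability
$$f_0+\frac{1-f_0-f_1}2\le\frac{1-\delta/6}2.$$
Thus the intersection of the $2r$ sets has measure at most $2^{-t}(1-\delta/6)^t\le2^{-t}h^{-2r-2}$.

An element with score at least $2r$ lies in the sets of some node and of $2r-1$ of its ancestors. There are at most $h^{2r-1}$ choices of ancestors for each node, and the expected number of nodes is at most $2h\,2^t$. Scores never exceed $h$, so
$$\mathbb E\,\mathrm{val}(T)\le 2r-1+h\cdot2h\,2^t\cdot h^{2r-1}\cdot2^{-t}h^{-2r-2}\le2r.\qquad∎$$

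**Theorem 3.** *There is a constant $C$ such that, under ETH, MAX-ACF cannot be approximated within a factor $\log n/(\log\log n)^C$ in polynomial time. This holds for unweighted bipartite graphs whose color classes are stars.*

*Proof.* Apply Lemma 5 with $\kappa=2^t$. Since $t=O(p\log m)$, we have $h\log D=O(m/p)$. Also $\log|X|=O(t\log m)$ and $|\mathcal A_j|\le2^{t+6m/p}$. So the graph is constructed in time $2^{O(m/p)}$. After adding isolated vertices we may assume that $\log n=\Theta(m/p)$. The gap between the two cases is
$$\frac h{2r+5}=\Omega\Big(\frac m{p^3\log m}\Big)=\Omega\Big(\frac{\log n}{(\log\log n)^{2c+3}}\Big).$$
With $C=2c+4$, an algorithm as in the statement would distinguish the cases in time $2^{O(m/p)}$. This contradicts ETH. ∎

### 3.3 Quasi-polynomial Time

We use the standard Label Cover theorem, obtained from Feige's 3SAT-5 [13] and Raz's parallel repetition theorem [20]. There is a constant $c_0>0$ such that, for every $\ell\ge1$, a formula $\Phi$ of size $m$ can be converted in time $m^{O(\ell)}$ into the following data:

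- a biregular bipartite graph with right degree $5^\ell$;
- sets of $7^\ell$ left labels and $2^\ell$ right labels;
- for every edge $uv$, a map $\varphi_{uv}$ from left labels to right labels.

A labeling satisfies $uv$ if $\varphi_{uv}$ sends the label of $u$ to the label of $v$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\eta=2^{-c_0\ell}$ of them.

The next lemma is a variant of Feige's construction for maximum coverage [13]. We include a proof because we need both small size and small pairwise intersections. Let $\psi(\xi)=\xi+\xi^2/4$.

**Lemma 7.** *Given $\Phi$ of size $m$ and $0<\tau\le\frac12$, one can construct in time $m^{O(\log(1/\tau))}$ a set $U$, an integer $K$, and a family $\mathcal S$ of subsets of $U$, each of measure $1/K$, such that:*

*(a) distinct members of $\mathcal S$ intersect in measure at most $\tau/K$;*

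*(b) if $\Phi$ is satisfiable, then some $K$ members partition $U$;*

*(c) if $\Phi$ is unsatisfiable and a list of $\lambda K$ members has a union of measure $\xi$, then $\lambda\ge\psi(\xi)-\tau$.*

*Proof.* We first obtain (b) and (c). Take $\ell=O(\log(1/\tau))$ with $3\sqrt\eta\le\tau$. Identify the neighbors of each right vertex with the field $\mathbb F_{5^\ell}$, and the right labels with a subset of this field. Let $U_0$ consist of the pairs $(v,f)$, where $v$ is a right vertex and $f$ is a polynomial of degree at most two over the field. For a left vertex $u$ and a left label $\sigma$, put
$$S_{u,\sigma}=\{(v,f):\ uv\text{ is an edge and }f(\varphi_{uv}(\sigma))=u\}.$$
By biregularity, each set has measure $1/K_0$, where $K_0$ is the number of left vertices. The sets given by a labeling that satisfies all edges partition $U_0$.

Let $\Phi$ be unsatisfiable, and consider a list of $\lambda K_0$ sets. We may assume that $\lambda\le\frac32$, since $\psi(1)<\frac32$. Let $\Lambda(u)$ be the list of labels used at $u$. Fix a right vertex $v$. For a right label $a$, let $q_a$ be the fraction of neighbors $u$ of $v$ with $a\in\varphi_{uv}(\Lambda(u))$. Put $Q_v=\sum_aq_a$ and $q_v^*=\max_aq_a$. Then $\mathbb E_vQ_v\le\lambda$.

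The pair $(v,f)$ is covered exactly when, for some $a$, the neighbor $f(a)$ is one of those counted by $q_a$. For random $f$, these events have probabilities $q_a$ and are three-wise independent. By Bonferroni's inequalities, the probability $\xi_v$ of their union satisfies $\xi_v\le Q_v$ and
$$\xi_v\le Q_v-\frac{Q_v^2-q_v^*Q_v}2+\frac{Q_v^3}6.$$
If $Q_v\le\frac32$, the right side is at most $Q_v-Q_v^2/4+q_v^*$, and therefore
$$Q_v\ge\psi(\xi_v)-q_v^*.\tag{6}$$
For $Q_v>\frac32$, inequality (6) is trivial.

Give each $v$ a label attaining $q_v^*$, and give each $u$ with a nonempty list a random label from $\Lambda(u)$. At most a $2\sqrt\eta$ fraction of the left vertices have lists longer than $\eta^{-1/2}$. So the expected fraction of satisfied edges is at least $(\mathbb E_vq_v^*-2\sqrt\eta)\sqrt\eta$. It is at most $\eta$, which gives $\mathbb E_vq_v^*\le3\sqrt\eta\le\tau$. Averaging (6) and using the convexity of $\psi$ proves (c).

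To obtain (a) as well, choose the least prime $R$ that is at least $1/\tau$ and at least the number of pairs $(u,\sigma)$. Give these pairs distinct labels $\iota(u,\sigma)\in\mathbb F_R$. Put $U=U_0\times\mathbb F_R^2$ and $K=K_0R$. Replace each $S_{u,\sigma}$ by the $R$ disjoint sets
$$S_{u,\sigma}\times\{(g_0,g_1):\ g_0+g_1\iota(u,\sigma)=y\},\qquad y\in\mathbb F_R.$$
Sets coming from different pairs meet in measure at most $1/(K_0R^2)\le\tau/K$. Property (b) is preserved. For (c), fix $(g_0,g_1)$. A list of $\lambda K$ new sets restricts to a list of old sets, whose length is $\lambda K_0$ on average. Apply (c) to each restriction and use convexity again. ∎

Fix $h\ge2$ and apply Lemma 7 with $\tau=h^{-3}$. Define a covering system by
$$X=U^h,\qquad \mathcal A_j=\{S_1\times\dots\times S_j\times U^{h-j}:\ S_1,\dots,S_j\in\mathcal S\},\qquad b_j=K^j.$$
Composing a hard instance along the levels of a tree is an idea of Halperin and Krauthgamer [18]. Our analysis must also allow a forest to skip layers. Its main step shows that an element's score can exceed $r$ only at a cost of order $r^2$.

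**Lemma 8.** *If $\Phi$ is satisfiable, this system is perfect. Otherwise it is $37\sqrt h$-bounded.*

*Proof.* In the satisfiable case, take all products of members of the partition from Lemma 7(b), ordered by inclusion.

Let $\Phi$ be unsatisfiable and let $T$ be a layered forest. Put
$$Z=\sum_\nu\mu(A_\nu)=\sum_j n_j(T)/b_j.$$
For the random forests of Definition 1 we have $\mathbb EZ\le2h$.

We first make the sets nested. Let $\nu'$ be an ancestor of $\nu$. If the sequence $S_1,S_2,\dots$ of $\nu'$ is a prefix of that of $\nu$, then $A_\nu\subseteq A_{\nu'}$. Otherwise $\mu(A_\nu\cap A_{\nu'})\le\tau\mu(A_\nu)$, by Lemma 7(a). The intersections of the second kind have total measure at most $h\tau Z$.

Form $T'$ by attaching each node to its nearest ancestor whose set contains its own. A node with no such ancestor becomes a root. The ancestors in $T$ whose sets contain $A_\nu$ have nested sets, so they are exactly the ancestors of $\nu$ in $T'$. An element outside the intersections of the second kind therefore keeps its score, and
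$$\mathrm{val}(T)\le\mathrm{val}(T')+h^2\tau Z.\tag{7}$$

For a node $\nu$ of $T'$, let $G_r(\nu)$ be the union of the sets of its descendants at distance $r$, and put $\xi_r(\nu)=\mu(G_r(\nu))/\mu(A_\nu)$. Let $Z(\nu)$ be the sum of the measures of all sets in the subtree of $\nu$, divided by $\mu(A_\nu)$. We claim that
$$Z(\nu)\ge\frac{r^2}{16}\,\xi_r(\nu)\qquad(0\le r\le h).\tag{8}$$

The case $r=0$ is trivial. Assume (8) for some $r<h$ and all nodes. Let $\nu$ have layer $j$ and at least one child, since otherwise $\xi_{r+1}(\nu)=0$. Put
$$\xi=\xi_{r+1}(\nu),\qquad\lambda=\sum_{\nu'\text{ child of }\nu}\frac{\mu(G_r(\nu'))}{\mu(A_\nu)}.$$
For each child $\nu'$, the set $G_r(\nu')$ has the form $S_1\times\dots\times S_j\times S_{\nu'}\times W_{\nu'}$. Here $S_1,\dots,S_j$ is the sequence of $\nu$, $S_{\nu'}\in\mathcal S$, and $W_{\nu'}\subseteq U^{h-j-1}$.

For $\omega\in U^{h-j-1}$, apply Lemma 7(c) to the list of sets $S_{\nu'}$ with $\omega\in W_{\nu'}$. On average over $\omega$, this list has length $\lambda K$ and its union has measure $\xi$. By convexity, $\lambda\ge\psi(\xi)-\tau$.

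Write $\theta=r^2/16$, so that $\theta\tau\le\frac12$. The induction hypothesis for the children gives
$$Z(\nu)\ge1+\theta\lambda\ge\theta\xi+\Big(\frac14+\frac{\theta\xi^2}4\Big)+\frac14\ge\Big(\theta+\frac{\sqrt\theta}2+\frac1{16}\Big)\xi=\frac{(r+1)^2}{16}\,\xi.$$
This proves (8).

An element with score greater than $r\ge1$ in $T'$ lies in $G_r(\nu)$ for some root $\nu$. By (8), such elements have measure at most $16Z/r^2$. With $r_0=\lceil\sqrt h\rceil$ we get
$$\mathrm{val}(T')\le r_0+1+\sum_{r>r_0}\frac{16Z}{r^2}\le r_0+1+\frac{16Z}{r_0}.$$
Together with (7) and $\mathbb EZ\le2h$, this yields $\mathbb E\,\mathrm{val}(T)\le33\sqrt h+4\le37\sqrt h$. ∎

**Theorem 4.** *It is NP-hard to approximate MAX-ACF within any constant factor. For every $0<\varepsilon<\frac12$, MAX-ACF cannot be approximated within a factor $(\log n)^{1/2-\varepsilon}$ in quasi-polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$. Both statements hold for unweighted bipartite graphs whose color classes are stars.*

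*Proof.* Apply Lemma 5 with $\kappa=1$ to the system of Lemma 8. The construction takes time $m^{O(h\log h)}$, and the gap is
$$\frac h{37\sqrt h+5}\ge\frac{\sqrt h}{42}.$$
Taking $h$ to be a large constant gives the first statement.

For the second, take $h=\lceil(\log m)^{1/\varepsilon}\rceil$. The reduction runs in quasi-polynomial time, and $\log n=O(h^{1+\varepsilon}\log h)$. Since $(1+\varepsilon)(\frac12-\varepsilon)<\frac12$, we have $(\log n)^{1/2-\varepsilon}=o(\sqrt h)$. An algorithm as in the statement would therefore decide satisfiability in quasi-polynomial time. ∎

## 4 Conclusion

Destroying alternating cycles is much harder to approximate than destroying alternating paths. Under the randomized forms of our assumptions, the best factor for MAX-ACF is $(\log n)^{1-o(1)}$ in randomized polynomial time, while the best exponent of $\log n$ in randomized quasi-polynomial time is $\frac12$.

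The difficulty disappears if all alternating closed walks are forbidden. By [17], a graph has no such walk exactly when its vertices can be ordered so that each vertex uses one color towards later vertices. Such a subgraph weighs at most $M$, so the solution of Lemma 2 is a 2-approximation for that variant.

Several questions remain open.

- Can the power of $\log\log n$ between Theorems 1 and 3 be removed?
- Is the trade-off of Theorem 2 optimal for intermediate values of $s$?
- Our hard instances use many colors. How does the best factor grow with $k$ when $k$ is fixed?
- How well can one approximate the minimum weight of edges whose removal destroys all alternating cycles?

## References

[1] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden. "Combinatorial Auctions with Restricted Complements". In: *ACM EC* (2012). arXiv:1205.4104.

[2] A. Ageev and A. Kononov. "Improved Approximations for the Max k-Colored Clustering Problem". In: *WAOA 2014* (2015), pp. 1–10.

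[3] Y. M. Alhamdan and A. Kononov. "Approximability and Inapproximability for Maximum k-Edge-Colored Clustering Problem". In: *CSR* (2019).

[4] E. Angel et al. "Clustering on k-Edge-Colored Graphs". In: *Discrete Applied Mathematics* 211 (2016), pp. 15–22.

[5] Y. Bai, K. Bérczi, G. Csáji, and T. Schwarcz. "Approximating Maximum-Size Properly Colored Forests" (2024). arXiv:2402.00834.

[6] J. Bang-Jensen and G. Gutin. "Alternating Cycles and Paths in Edge-Coloured Multigraphs: A Survey". In: *Discrete Mathematics* 165–166 (1997), pp. 39–60.

[7] M. Bateni, M. Charikar, and V. Guruswami. "MaxMin Allocation via Degree Lower-Bounded Arborescences". In: *STOC* (2009).

[8] L. Cai and O.-Y. Leung. "Alternating Path and Coloured Clustering" (2018). arXiv:1807.10531.

[9] P. Chalermsook et al. "From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More". In: *FOCS* (2017).

[10] A. Crane, T. Stanley, B. D. Sullivan, and N. Veldt. "Edge-Colored Clustering in Hypergraphs: Beyond Minimizing Unsatisfied Edges". In: *ICML* (2025). arXiv:2502.13000.

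[11] I. Dinur. "The PCP Theorem by Gap Amplification". In: *Journal of the ACM* 54.3 (2007).

[12] N. J. Eckstein, N. Grüttemeier, C. Komusiewicz, and F. Sommer. "Destroying Multicolored Paths and Cycles in Edge-Colored Graphs". In: *Discrete Mathematics and Theoretical Computer Science* 25.1 (2023).

[13] U. Feige. "A Threshold of ln n for Approximating Set Cover". In: *Journal of the ACM* 45.4 (1998), pp. 634–652.

[14] S. Fujita, R. Li, and S. Zhang. "Color Degree and Monochromatic Degree Conditions for Short Properly Colored Cycles in Edge-Colored Graphs". In: *Journal of Graph Theory* 87 (2018).

[15] N. Garg, G. Konjevod, and R. Ravi. "A Polylogarithmic Approximation Algorithm for the Group Steiner Tree Problem". In: *Journal of Algorithms* 37 (2000), pp. 66–84.

[16] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. "Beating the Random Ordering Is Hard: Every Ordering CSP Is Approximation Resistant". In: *SIAM Journal on Computing* 40.3 (2011), pp. 878–914.

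[17] G. Gutin, M. Jones, B. Sheng, M. Wahlström, and A. Yeo. "Acyclicity in Edge-Colored Graphs". In: *Discrete Mathematics* 340 (2017). arXiv:1601.01824.

[18] E. Halperin and R. Krauthgamer. "Polylogarithmic Inapproximability". In: *STOC* (2003).

[19] R. Impagliazzo, R. Paturi, and F. Zane. "Which Problems Have Strongly Exponential Complexity?" In: *Journal of Computer and System Sciences* 63.4 (2001), pp. 512–530.

[20] R. Raz. "A Parallel Repetition Theorem". In: *SIAM Journal on Computing* 27.3 (1998), pp. 763–803.

[21] A. Yeo. "A Note on Alternating Cycles in Edge-Coloured Graphs". In: *Journal of Combinatorial Theory, Series B* 69 (1997), pp. 222–225.
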